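# Symmetry-Amplified Shift Instruments for Causal Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much randomization a known symmetry can replace in a causal study. A treatment $X\in\mathbb R^m$ affects an outcome through a nonparametric function $f$ under additive hidden confounding, and $f$ is invariant under a finite group of orthogonal maps. The only randomized variable is an instrument with a few arms, each of which adds a fixed vector to $X$. The unshifted treatment is spread over a ball that is large relative to these shifts. Without symmetry, identifying $f$ takes $m+2$ arms. For every such group and almost every choice of shifts, we find (i) the exact number of arms needed, as a formula in the characters of the group, and (ii) the minimax exponent, under Gaussian noise and Sobolev smoothness $s>m/2$ of $f$ and of the confounding bias. Above an explicit number of arms, and with known design, we also find (iii) the exact asymptotic efficiency relative to a fully randomized experiment. It is a harmonic mean of the *escape probabilities* of a random walk built from data augmentation and the instrument. For example, under invariance to cyclic shifts of $m\ge3$ pixels, three equally likely arms attain the rate of a randomized experiment. With a uniform design, their efficiency tends to $2/3$ as the ball and then $m$ grow.

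## 1 Introduction

Regressing an outcome $Y$ on a treatment $X$ does not recover the causal effect $f$ when the two have hidden common causes. Randomizing $X$ solves the problem, but for a high-dimensional treatment one can often randomize only a small nudge. An *instrumental variable (IV)* of this kind probes a few directions and leaves the others confounded (Ailer et al., 2023).

Recent work proposes symmetries of $f$, as used in *data augmentation (DA)*, to make up for scarce instruments. Akbar et al. (2025) show that DA can reduce confounding bias. *Symmetry-Constrained Causal Partial Identification* (Anonymous, n.d.) shows that DA tightens *partial identification (PI)* bounds in a linear Gaussian model, and suggests combining it with IVs. A symmetry alone cannot identify $f$, since any invariant function can be moved between $f$ and the confounding. This leaves open how much real randomization is needed once a symmetry is known, and what the confounding then costs.

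We answer both questions for finite orthogonal groups and instruments that shift the treatment additively. The mechanism is that one randomized shift also reveals the effect of every transformed copy of that shift. Provided that the treatment's support is large relative to the shifts, the following hold for almost every choice of shifts.

1. **Exact number of arms (Section 4.1)**: two numbers $\kappa,\bar\kappa$ are computed from the characters of the group. An instrument with $L+1$ arms identifies $f$ if and only if $L\ge\kappa$ and $L>\bar\kappa$.

2. **Exact minimax exponent (Section 4.2)**: with Gaussian noise and smoothness $s>m/2$, the exponent is that of ordinary regression in dimension $\max\{m,\,2\bar\kappa/(L-\bar\kappa)\}$.

3. **Exact efficiency (Section 4.3)**: if also $L>(1+2/m)\bar\kappa$ and the design is known, confounding asymptotically costs only a constant factor in sample size. The factor is a weighted average of the Green function of a random walk. It does not depend on the strength of the confounding.

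Section 4.4 gives PI bounds when the symmetry and the instrument are only approximately valid.

## 2 Preliminaries

### 2.1 Confounded regression with a shift instrument

We observe $n$ independent copies of $(Z,X,Y)$. The instrument $Z\in\{0,\dots,L\}$ has arm probabilities $\rho_z>0$. Arm $z$ applies a shift $a_z\in\mathbb R^m$, with $a_0=0$. We write $a=(a_1,\dots,a_L)$, and "almost every $a$" refers to Lebesgue measure. Let $\mathcal G$ be a finite group of orthogonal $m\times m$ matrices.

**Assumption 1** (invariant effect, shift instrument). *The function $f$ is locally square-integrable, $f(gx)=f(x)$ for all $g\in\mathcal G$, and*
$$X=V+a_Z,\qquad Y=f(X)+\xi,\qquad Z\perp\!\!\!\perp(V,\xi),\qquad \mathbb E\xi^2<\infty .$$

The dependence between the unshifted treatment $V$ and the residual $\xi$ is unrestricted. The shifts are identified as $a_z=\mathbb E[X\mid Z=z]-\mathbb E[X\mid Z=0]$. With the *confounding bias* $b(v):=\mathbb E[\xi\mid V=v]$, the data therefore determine
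$$\mu(v,z):=\mathbb E[Y\mid V=v,Z=z]=f(v+a_z)+b(v). \tag{1}$$

### 2.2 Data augmentation and overlap

**Assumption 2** (overlap). *The density $p$ of $V$ is bounded above and away from zero on $\Omega:=\{|v|<R\}$ and vanishes elsewhere. Moreover $R\ge R_0(\mathcal G,a)$.*

The threshold $R_0$ is constructed in Lemma 1. It scales linearly with $a$, so the last condition asks for shifts that are small relative to the spread of the treatment.

Let $G$ be uniform on $\mathcal G$ and independent of the data. The augmented treatment $GX$ has density
$$q(x)=\frac1{|\mathcal G|}\sum_{g,z}\rho_z\,p(g^{-1}x-a_z)\qquad\text{on}\qquad\mathcal X:=\bigcup_{g,z}(\Omega+ga_z).$$

### 2.3 Causal error and the randomized benchmark

Causal contrasts $f(x)-f(x')$ do not involve the intercept, so we leave $\xi$ uncentered and measure error by
$$E(h):=\min_{c\in\mathbb R}\int_{\mathcal X}(h-f-c)^2\,dx .$$
Let $\|h\|_s^2:=\int(1+|\omega|^{2s})|\mathcal Fh(\omega)|^2d\omega$, where $\mathcal Fh(\omega)=\int h(x)e^{-2\pi i\omega\cdot x}dx$.

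**Assumption 3** (smoothness, Gaussian noise). *We have $\xi=b(V)+\sigma N_Y$, with $\sigma>0$ and an independent standard normal $N_Y$. For some $s>m/2$ and $Q'\ge Q>0$, we have $\|f\|_s^2\le Q$ and $\|b\|_s^2\le Q'$.*

Since $Q'\ge Q$, the bias can imitate any admissible effect. Define the minimax risk
$$\mathfrak R_n:=\inf_{\hat f}\sup_{f,b}\mathbb E\big[E(\hat f)\big],$$
where estimators may use the *design* $(a,p,\rho)$. The benchmark $\mathfrak R_n^{\mathrm{do}}$ is the same risk when $b=0$ is known. It describes a fully randomized experiment with the same treatment distribution, noise level and symmetry.

## 3 What a Symmetry Does to an Instrument

Let $S:=\{ga_z:g\in\mathcal G,\ z\ge1\}$. By Eq. (1) and invariance, for $x\in\Omega$,
$$f(x+ga_z)-f(x)=\mu(g^{-1}x,z)-\mu(g^{-1}x,0). \tag{2}$$
So the data reveal the effect of every shift in $S$. The response of a wave of frequency $\omega$ to these shifts is
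$$\lambda(\omega):=\max_{u\in S}\big|e^{2\pi i\omega\cdot u}-1\big| .$$
The function $\lambda$ is even, subadditive and $\mathcal G$-invariant. If $\lambda(\omega)$ is small, the instrument barely moves the invariant function
$$h_\omega(x):=\sum_{g\in\mathcal G}\cos(2\pi\,g\omega\cdot x).$$

How small $\lambda$ can get depends on the group. For an irreducible complex character $\chi$ of $\mathcal G$, let $\operatorname{mult}(\chi)$ be its multiplicity in $\mathbb C^m$ and $[\chi]$ the set of its Galois conjugates. Define
$$\kappa:=\max_\chi\frac{\operatorname{mult}(\chi)}{\chi(1)},\qquad
\bar\kappa:=\max_\chi\frac1{|[\chi]|}\sum_{\chi'\in[\chi]}\frac{\operatorname{mult}(\chi')}{\chi'(1)} .$$
We say that there are *enough arms* if $L\ge\kappa$ and $L>\bar\kappa$. In that case we set
$$\tau:=\frac{\bar\kappa}{L-\bar\kappa}.$$

**Proposition 1** (weakest response to the instrument).

*(i) Without enough arms, for every $a$ there is $\omega\ne0$ with $\lambda(\omega)=0$.*

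*(ii) With enough arms, for every $a$ there are $c,C>0$ such that, for all large $K$, some $\omega$ has $c\le|\omega|\le CK$ and $\lambda(\omega)\le CK^{-\tau}$.*

*(iii) With enough arms, almost every $a$ satisfies $\inf_{|\omega|\ge r}|\omega|^{\tau'}\lambda(\omega)>0$ for all $\tau'>\tau$ and $r>0$.*

*Proof.* Given in Appendix A.4. □

## 4 Symmetry-Amplified Identification and Estimation

### 4.1 The number of arms

**Theorem 1** (exact number of arms). *Let Assumptions 1 and 2 hold. With enough arms, for almost every $a$, the law of $(Z,X,Y)$ determines $f$ almost everywhere on $\mathcal X$, up to a constant. Without enough arms, for every $a$, the error $E$ is unbounded over the effects compatible with this law.*

*Proof.* Given in Appendix A.1. □

For the trivial group $\kappa=\bar\kappa=m$, and $m+2$ arms are needed. A symmetry replaces $m$ by numbers that may stay bounded as $m$ grows. The group is finite, so this gain involves no reduction in the dimension of the treatment.

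### 4.2 The rate of estimation

**Theorem 2** (minimax exponent). *Let Assumptions 1 to 3 hold with enough arms, and put $m^*:=\max\{m,2\tau\}$. For every $a$ there is $c>0$ such that $\mathfrak R_n\ge c\,n^{-2s/(2s+m^*)}$ for large $n$. For almost every $a$,*
$$\mathfrak R_n=n^{-2s/(2s+m^*)+o(1)},\qquad\text{and}\qquad \mathfrak R_n\asymp n^{-2s/(2s+m)}\ \text{ if }\ 2\tau<m .$$
*If also $s>1$, these upper bounds are attained by an estimator that does not know $(a,p,\rho)$.*

*Proof.* Given in Appendix A.2. □

Inverting Eq. (2) is always ill-posed, by Proposition 1(ii). However, the badly determined frequencies are sparse. When $2\tau<m$ they are too few to affect the rate.

### 4.3 The exact price of confounding

Consider the following random walk on $\mathcal X$. At position $x$, draw $(G,Z)$ from its conditional law given $GX=x$. Draw a fresh arm $Z'\sim\rho$ and move to
$$x+G(a_{Z'}-a_Z).$$
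In words, the walk picks an augmented unit with treatment $x$ and re-randomizes its instrument. Let $\operatorname{esc}(x)$ be the probability that the walk started at $x$ is never at $x$ again, where staying put counts as a return. Define
$$\mathcal V_0:=\int_{\mathcal X}\frac{dx}{|\mathcal G|\,q(x)},\qquad
\mathcal V:=\int_{\mathcal X}\frac{dx}{|\mathcal G|\,q(x)\operatorname{esc}(x)},\qquad
\operatorname{eff}:=\frac{\mathcal V_0}{\mathcal V}\in[0,1].$$
We also use the risk function of Pinsker (1980), which is proportional to $t^{2s/(2s+m)}$:
$$\mathfrak P(t):=\min_{K>0}\Big\{QK^{-2s}+tK^m\int(1-|\omega|^s)_+^2\,d\omega\Big\}.$$

**Theorem 3** (efficiency from escape probabilities). *Let Assumptions 1 to 3 hold. For every $a$,*
$$\mathfrak R^{\mathrm{do}}_n\sim\mathfrak P(\sigma^2\mathcal V_0/n),\qquad
\liminf_{n\to\infty}\frac{\mathfrak R_n}{\mathfrak R_n^{\mathrm{do}}}\ge\operatorname{eff}^{-2s/(2s+m)} .$$
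*Suppose that there are enough arms and $2\tau<m$, that is, $L\ge\kappa$ and $L>(1+2/m)\bar\kappa$. Then for almost every $a$, $\operatorname{eff}>0$ and*
$$\mathfrak R_n\ \sim\ \mathfrak P(\sigma^2\mathcal V/n)\ \sim\ \mathfrak R^{\mathrm{do}}_{\lfloor \operatorname{eff}\cdot n\rfloor}.$$

*Proof.* Given in Appendix A.3. □

In this regime a confounded observation at $x$ is worth exactly $\operatorname{esc}(x)$ randomized observations. The confounding budget $Q'$ does not appear. Intuitively, each step of the walk compares two treatments at the same value of $V$, so the bias cancels. Such comparisons determine $f(x)$ precisely when they lead away from $x$ along many independent routes.

Whether the walk escapes follows the dichotomy of Pólya (1921). Let $M$ be the additive group generated by $S$, and put $d:=\operatorname{rank}(M)-m$.

**Proposition 2** (when the walk escapes). *Let $S$ span $\mathbb R^m$ and let Assumption 2 hold. Then $\operatorname{eff}>0$ if and only if $d\ge3$. If $d\ge3$ and $p$ is uniform, then $\operatorname{eff}\to\operatorname{esc}_\infty$ as $R\to\infty$. Here $\operatorname{esc}_\infty$ is the escape probability of the walk with independent steps distributed as $G(a_{Z'}-a_Z)$.*

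*Proof.* Given in Appendix A.5. □

### 4.4 Bounds under approximate symmetry

We now keep $X=V+a_Z$ and $Z\perp\!\!\!\perp V$, but relax invariance and the validity of the instrument. Define
$$E_{\mathrm{inv}}(h):=\mathbb E\big[(h(X)-h(GX))^2\big],\qquad
E_{\mathrm{iv}}(h):=\mathbb E\operatorname{Var}\big(\mathbb E[Y-h(X)\mid V,Z]\ \big|\ V\big),$$
$$\mathcal H_{\mathrm{pi}}:=\big\{h\ \big|\ \|h\|_s^2\le Q,\ E_{\mathrm{inv}}(h)\le\epsilon,\ E_{\mathrm{iv}}(h)\le\Gamma\big\},\qquad E_{\mathrm{worst}}:=\sup_{h\in\mathcal H_{\mathrm{pi}}}E(h).$$

**Proposition 3** (robust bounds). *Suppose that there are enough arms, Assumption 2 holds, $f\in\mathcal H_{\mathrm{pi}}$ and $\Gamma+\epsilon\le1$. For almost every $a$ and every $\tau'>\tau$,*
$$E_{\mathrm{worst}}\le C(\Gamma+\epsilon)^{s/(s+\tau')}.$$
*If $E_{\mathrm{inv}}(f)=E_{\mathrm{iv}}(f)=0$ and $\|f\|_s^2<Q$, then $E_{\mathrm{worst}}\ge c\,\Gamma^{s/(s+\tau)}$ for every $a$ and small $\Gamma$. The constants do not depend on $\Gamma$, $\epsilon$ or the confounding.*

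*Proof.* Given in Appendix A.6. □

## 5 Related Work

**Symmetry in causal inference.** The constraint $E_{\mathrm{inv}}$ and the worst-case criterion come from Anonymous (n.d.). Akbar et al. (2026) study validity and sharpening of symmetry-informed bounds under bounded confounding and leaky instruments. We impose a shift first stage and ask when the bounds collapse to a point, and at what statistical cost.

**Discrete instruments.** Assumption 1 is a triangular model of the kind studied by Newey et al. (1999). The idea of identification through dense orbits of first-stage maps is due to D'Haultfœuille & Février (2015), who cover incommensurable shifts of a scalar treatment. For the trivial group, Theorem 1 is that idea combined with Kronecker's theorem. Torgovitsky (2015) and Gunsilius (2023) use fixed points of the first stage, which a shift lacks. To our knowledge the character formula, the exponent and the efficiency formula are new.

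**Minimax theory and networks.** Sharp constants go back to Pinsker (1980), and to Efromovich (1996) for random designs. Our formula for $\mathfrak R_n^{\mathrm{do}}$ is of this known type. Johnstone & Raimondo (2004) connect Diophantine approximation to minimax rates in deconvolution. Jochmans & Weidner (2019) relate the precision of fixed effects on a finite network to its Laplacian. Theorem 3 is a nonparametric counterpart on infinite networks, and its estimator uses backfitting (Buja et al., 1989).

**Diophantine approximation.** Proposition 1 uses the correspondence of Dani (1985) between approximation and flows on lattices. Aka et al. (2018) study almost-sure exponents in much greater generality. Lemma 3 follows an idea of Rüssmann (1975).

## 6 Examples

### 6.1 Common symmetry groups

The table gives the fewest arms $L+1$ for which Theorem 1 gives identification and Theorem 3 gives the exact efficiency.

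| Symmetry | $\kappa$ | $\bar\kappa$ | Theorem 1 | Theorem 3 |
|---|---|---|---|---|
| None | $m$ | $m$ | $m+2$ | $m+4$ |
| Coordinate permutations with $k<m/2$ orbits | $k$ | $k$ | $k+2$ | $k+2$ |
| Cyclic shifts or all permutations, $m\ge3$ | $1$ | $1$ | $3$ | $3$ |
| Signed permutations, $m\ge3$ | $1/m$ | $1/m$ | $2$ | $2$ |
| Planar rotations of order 3, 4, 6 | $1$ | $1$ | $3$ | $4$ |
| Planar rotations of order 5, 8, 10, 12 | $1$ | $1/2$ | $2$ | $3$ |
| Planar rotations of any other order $\ge7$ | $1$ | $\le1/3$ | $2$ | $2$ |

For permutations, each orbit spans a subrepresentation of the regular representation and contains the trivial character once. Signed permutations act irreducibly with a rational character. Rotations of order $j\ge3$ contain two of $\varphi(j)$ conjugate characters, where $\varphi$ is Euler's function.

The optical device experiment of Anonymous (n.d.) uses flips and quarter turns of $3\times3$ images, which have three pixel orbits. This symmetry lowers the two counts from 11 and 13 arms to 5.

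### 6.2 Efficiency under cyclic shifts

Let $\mathcal G$ shift $m\ge3$ pixels cyclically, with three equally likely arms and uniform $p$. For almost every $a$, the $2m$ vectors in $S$ are rationally independent, so $d=m$. Fourier inversion on $M\cong\mathbb Z^{2m}$ gives
$$\frac1{\operatorname{esc}_\infty}=\mathbb E\Big[\Big(\frac1m\sum_{i=1}^mW_i\Big)^{-1}\Big],\qquad W_i:=1-\tfrac19|1+U_i+U_i'|^2,$$
with $U_i,U_i'$ independent and uniform on the unit circle. Here $\mathbb EW_i=2/3$. The reciprocal means form a nonnegative integrable reverse submartingale, so they converge in $L^1$. Hence $\operatorname{esc}_\infty$ increases to $2/3$ as $m\to\infty$.

In this limit the confounded study needs only $3/2$ times as many samples as a randomized experiment. No finite group does better with three equal arms, because the walk stays put with probability at least $1/3$.

## 7 Limitations, Assumptions and Future Work

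**Model.** The instrument must shift all units equally, and confounding must be additive. The group is finite and the support is a known ball.

**Constants.** The upper bounds exclude a null set of shifts and are not uniform in $a$. Theorem 3 lets $n\to\infty$ with everything else fixed, so it does not remove the curse of dimensionality. We report no experiments.

**Open cases.** When $2\tau\ge m$, we determine the rate only up to a factor $n^{o(1)}$. For an unknown design we prove the rates, but not the exact constant.

## 8 Conclusion

A symmetry multiplies the randomization that a study already has. For shift instruments and finite orthogonal groups, under our overlap and smoothness assumptions, the characters of the group determine the number of arms and the minimax exponent for almost all shifts. Above an explicit threshold, a random walk determines the whole remaining asymptotic cost of confounding.

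## References

Ailer, E., Hartford, J., Kilbertus, N. (2023). Sequential underspecified instrument selection for cause-effect estimation. *ICML*.

Aka, M., Breuillard, E., Rosenzweig, L., de Saxcé, N. (2018). Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.* 28.

Akbar, U., Kilbertus, N., Shen, H., Muandet, K., Dai, B. (2025). An analysis of causal effect estimation using outcome invariant data augmentation. *NeurIPS*.

Akbar, U., Zaidi, Z., Kilbertus, N., Muandet, K., Dai, B. (2026). Symmetry-informed causal partial identification. arXiv:2610.09230.

Anonymous (n.d.). Symmetry-constrained causal partial identification. Manuscript.

Borel, A., Harish-Chandra (1962). Arithmetic subgroups of algebraic groups. *Ann. Math.* 75.

Buja, A., Hastie, T., Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* 17.

Cohen, A., Davenport, M., Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13.

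Dani, S. G. (1985). Divergent trajectories of flows on homogeneous spaces and Diophantine approximation. *J. Reine Angew. Math.* 359.

D'Haultfœuille, X., Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24.

Gunsilius, F. (2023). A condition for the identification of multivariate models with binary instruments. *J. Econometrics* 235. Corrigendum and addendum, arXiv:2607.01429.

Jochmans, K., Weidner, M. (2019). Fixed-effect regressions on network data. *Econometrica* 87.

Johnstone, I., Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32.

Newey, W., Powell, J., Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

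Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Pólya, G. (1921). Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.* 84.

Rüssmann, H. (1975). On optimal estimates for the solutions of linear partial differential equations of first order with constant coefficients on the torus. *Lecture Notes in Physics* 38.

Stein, E. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Varopoulos, N. (1985). Isoperimetric inequalities and Markov chains. *J. Funct. Anal.* 63.

Woess, W. (2000). *Random Walks on Infinite Graphs and Groups*. Cambridge.

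## A Proofs

Unmarked norms of functions are $L^2$ norms, and $\sigma_n^2:=\sigma^2/n$. For a function $\alpha$, we write $\alpha_K$ for the Fourier multiplier with symbol $\alpha(\omega/K)$. Constants $c,C$ are uniform over $n$, $f$ and $b$. The lemmas are collected in Appendix A.7.

### A.1 Proof of Theorem 1—Exact number of arms

With enough arms, Proposition 1(iii) gives $\lambda>0$ away from the origin for almost every $a$. The law of the data determines $a$ and $\mu$. By Lemma 2, $\mathcal R_K\mu$ converges in $L^2(\mathcal X)$ to $f$ plus a constant.

Without enough arms, take $\omega$ from Proposition 1(i). The function $h_\omega$ is invariant, analytic and nonconstant, and $h_\omega(X)=h_\omega(V)$. For every $t$, the pair $(f+th_\omega,\ \xi-th_\omega(V))$ satisfies Assumption 1 and produces the same data. Its error is a positive multiple of $t^2$. □

### A.2 Proof of Theorem 2—Minimax exponent

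**Upper bound.** The set $\mathcal X$ is a finite union of balls that all contain $\{|x|<R/2\}$, so it is a Lipschitz domain. Hence it has a linear extension operator $\mathcal E$ to $\mathbb R^m$ that is bounded on both $L^2$ and $H^s$ (Stein, 1970, Ch. VI, with interpolation). Fix a radial $\alpha\in C_c^\infty$ with
$$(1-|\omega|^s)_+\le\alpha\le1,\qquad\text{so that}\qquad\|\alpha_Kh-h\|\le K^{-s}\|h\|_s. \tag{3}$$
Take $\hat\mu=\mu+\beta+\zeta$ from Lemma 4 and $\mathcal R_K$ from Lemma 2. Set
$$\hat f:=\alpha_K\,\mathcal E\,\mathcal R_K\hat\mu,\qquad K:=n^{1/(2s+m^*)} .$$
We clip all final estimators at $\pm\log n$. Since $f+c_f$ is uniformly bounded, clipping does not increase the distance to it for large $n$. It also makes events of probability $O(n^{-2})$ negligible, so we work on the event of Lemma 4.

Fix $\tau'>\tau$ with $2\tau'\ne m$. Lemma 2 and Proposition 1(iii) give $\|\mathcal R_K\|_{\mathrm{op}}\le CK^{\tau'}$, and
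$$\mathcal R_K\hat\mu=f+c_f+r+\mathcal A\zeta+\sum_{0<|k|\le K}\frac{c_k(\zeta)}{\lambda(k)}\psi_k,\qquad
\mathbb E\|r\|^2\le C\Big(K^{-2s}+\frac{K^{2\tau'}}n\Big). \tag{4}$$
If a centered random function has covariance at most $tI$, its image under $\alpha_K\mathcal E$ has variance at most $CtK^m$ at each point. This applies to $\mathcal A\zeta$ with $t=C/n$. Also $\mathbb E|c_k(\zeta)|^2\le C/n$, so Lemma 3 bounds the last sum in Eq. (4). Together with Eq. (3),
$$\mathbb E\big[E(\hat f)\big]\le C\big(K^{-2s}+K^{\max\{m,2\tau'\}}/n\big).$$
Taking $\tau'$ close to $\tau$ gives both upper bounds.

**Lower bound.** The bound $cn^{-2s/(2s+m)}$ follows from the lower bound in Appendix A.3, which does not use this theorem. For the other bound, take $h^K$ from Lemma 5 with $K=n^{1/(2s+2\tau)}$. Compare $(f,b)=(0,0)$ with $(f,b)=\sqrt Q\,(h^K,-h^K)$. The Kullback–Leibler divergence between the two samples is at most $CnK^{-2s-2\tau}=C$. The squared distance between the two effects, modulo constants, is at least $cK^{-2s}$. Le Cam's two-point bound gives $\mathfrak R_n\ge cK^{-2s}$.

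**Unknown design.** The estimator above does not use $p$ or $\rho$. Estimate $a$ by differences of arm means on half of the sample. With probability $1-O(n^{-2})$, we have $|\hat a-a|\le\eta_n:=n^{-1/2}\log n$. Run the estimator on the other half with $\hat a$ in place of $a$, using the units with $X-\hat a_Z\in\Omega$. For the basis in Lemma 1, use fixed indices $(g,z)$ that give a basis for almost every $a$. The constants of Lemmas 1 and 2 and of the extension operator are uniform near $a$. Three things change.

a) The regression function becomes $f(v+\hat a_z)+b(v+\hat a_z-a_z)$. This is within $C\eta_n$ in $L^2$ of $f(v+\hat a_z)+b(v)$. Since $s>1$, $\eta_n$ is negligible relative to the cell width in Lemma 4. So the new design density is bounded below on a ball of comparable width in each cell. The proof of Lemma 4 then gives $\mathbb E\|\beta\|^2\le C\eta_n^2$ and covariance at most $CI/n$, in Lebesgue norm on $\Omega$.

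b) The value $\lambda(\omega)$ changes by at most $2\pi|\omega|\eta_n$. For $\tau'<\tau+s-1$ we have $K^{1+\tau'}\eta_n\to0$. So the bound of Proposition 1(iii) persists for $|\omega|\le2K$, which is all that we used.

c) The extension is taken from the estimated domain $\hat{\mathcal X}$. The function $\mathcal E(f+c_f)-(f+c_f)$ vanishes there and has gradient bounded in $L^2$. Each ball forming $\mathcal X$ is a translate, by at most $\eta_n$, of a ball in $\hat{\mathcal X}$. So this function has norm at most $C\eta_n$ on $\mathcal X$.

The additional risk is $O(K^{2\tau'}\eta_n^2)$, which preserves both upper bounds. □

### A.3 Proof of Theorem 3—Efficiency from escape probabilities

**Operators.** We extend functions on $\mathcal X$, including powers of $q$, by zero. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^m)$ onto invariant functions supported in $\mathcal X$. Let $\mathcal P$ be the transition operator of the walk, and $P_j(x)$ the probability of being back at $x$ after $j$ steps. Thus $\sum_{j\ge0}P_j=1/\operatorname{esc}$. We have
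$$\mathcal Ph(x)=\mathbb E\big[\mathbb E[h(GX)\mid G,V]\ \big|\ GX=x\big].$$
So $\mathcal P$ is self-adjoint on $L^2(q)$ with spectrum in $[0,1]$, and it commutes with $\Pi$.

Define $\mathcal J:L^2(\mathbb R^m)\to L^2(\mathbb P_{V,Z})$ by $\mathcal Jh(v,z):=\Pi h(v+a_z)$, and let $\mathcal Cw:=w-\mathbb E[w\mid V]$. For invariant $h$ we have $\mathbb Eh(X)^2=\int qh^2$ and $\mathbb E[(\mathbb E[h(X)\mid V])^2]=\int qh\,\mathcal Ph$. Therefore
$$\mathcal J^*\mathcal J=q\Pi,\qquad \mathcal I:=\mathcal J^*\mathcal C\mathcal J=q(I-\mathcal P)\Pi .$$

For a real polynomial $t$, the operator $\mathcal T=t(\mathcal P)q^{-1/2}\Pi$ has the form required by Lemma 6, and $\mathcal T\mathcal T^*=t^2(\mathcal P)q^{-1}\Pi$. The operator $\mathcal P^jq^{-1}\Pi$ involves motions $x\mapsto g(x+u)$, which equal the identity only for $g=I$ and $u=0$. In the notation of Lemma 6, this gives
$$\mathfrak t(\mathcal P^jq^{-1}\Pi)=\int_{\mathcal X}\frac{P_j}{|\mathcal G|\,q}. \tag{5}$$

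Let $t_J$ be the Taylor polynomial of $(1-y)^{-1/2}$ of degree $J$, and $\mathcal T_J$ the corresponding operator. The coefficients of $t_J^2$ lie in $[0,1]$ and equal $1$ up to degree $J$. Also $(1-y)t_J(y)^2\le1$ on $[0,1]$. Hence
$$\mathcal T_J^*\,\mathcal I\,\mathcal T_J\preccurlyeq I,\qquad v_J:=\mathfrak t(\mathcal T_J\mathcal T_J^*)\uparrow\mathcal V. \tag{6}$$

**Lower bound.** Fix $J$. Fix a radial $\alpha\in C_c^\infty$ supported in $\{0<|\omega|<1\}$ with $\alpha^2\le|\omega|^{-s}-1$. Define $K$ by
$$\sigma_n^2v_JK^{m+2s}\int|\omega|^s(1-|\omega|^s)_+\,d\omega=Q. \tag{7}$$
With $\vartheta$ a Gaussian white noise on $\mathbb R^m$, use the prior
$$f=\Phi\vartheta,\qquad\Phi:=\sigma_n\alpha_K\mathcal T_J,\qquad b=-\sum_z\rho_zf(\cdot+a_z).$$
Then $f$ is invariant and band-limited, $\|b\|_s\le\|f\|_s$, and $\mu=\mathcal C\mathcal Jf$.

By Lemma 6 and Eq. (7), $\mathbb E\|f\|_s^2$ converges to a limit below $Q$. Moreover $\|f\|_s$ is a Lipschitz function of $\vartheta$ with constant $O(\sigma_nK^s)=O(K^{-m/2})$. By Gaussian concentration, $\|f\|_s^2>Q$ has probability at most $e^{-cK^m}$. Projecting an estimator onto the ball of radius $\sqrt Q$ in $L^2(\mathcal X)$ modulo constants only helps on the parameter set. So $\mathfrak R_n$ is at least the Bayes risk minus $O(1/n)$.

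Given the $(V_i,Z_i)$, this is a Gaussian linear model. The posterior covariance of $f$ is $\Phi\Sigma^{-1}\Phi^*$, where the posterior precision $\Sigma\succcurlyeq I$ satisfies
$$\mathbb E\Sigma=I+\sigma_n^{-2}\Phi^*\mathcal I\Phi .$$
Ignoring constants in the loss removes one direction, which lowers the risk by at most $\|\Phi\|_{\mathrm{op}}^2=O(1/n)$. For any Hilbert–Schmidt operator $\Psi=1_{\mathcal X}\Psi$, expanding $\|1_{\mathcal X}\Phi\Sigma^{-1/2}-\Psi\Sigma^{1/2}\|_{\mathrm{HS}}^2\ge0$ gives
$$\mathbb E\operatorname{tr}(1_{\mathcal X}\Phi\Sigma^{-1}\Phi^*1_{\mathcal X})\ \ge\ 2\langle\Phi,\Psi\rangle_{\mathrm{HS}}-\|\Psi\|_{\mathrm{HS}}^2-\sigma_n^{-2}\|\mathcal I^{1/2}\Phi\Psi^*\|_{\mathrm{HS}}^2 .$$
Take $\Psi=\sigma_n\mathcal T_J\gamma_K$ with $\gamma=\alpha/(1+\alpha^2)$. By Lemma 6(i), we may replace $\alpha_K\mathcal T_J$ by $\mathcal T_J\alpha_K$ on the right at a cost of $o(\sigma_n^2K^m)$. By Eq. (6), the last term is then at most $\sigma_n^2\|\mathcal T_J(\alpha\gamma)_K\|_{\mathrm{HS}}^2$ in size. Lemma 6(ii) yields
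$$\mathfrak R_n\ge\sigma_n^2v_JK^m\Big(\int(2\alpha\gamma-\gamma^2-\alpha^2\gamma^2)-o(1)\Big)=\sigma_n^2v_JK^m\Big(\int\frac{\alpha^2}{1+\alpha^2}-o(1)\Big).$$

As $\alpha^2\uparrow(|\omega|^{-s}-1)_+$, the integral tends to $\int(1-|\omega|^s)_+$. By Eq. (7),
$$\sigma_n^2v_JK^m\int(1-|\omega|^s)_+=QK^{-2s}+\sigma_n^2v_JK^m\int(1-|\omega|^s)_+^2\ \ge\ \mathfrak P(\sigma_n^2v_J).$$
Letting $J\to\infty$ gives, for every $a$ and even when $\mathcal V=\infty$,
$$\liminf_{n\to\infty}\ \mathfrak R_n/\mathfrak P(\sigma_n^2)\ \ge\ \mathcal V^{2s/(2s+m)}. \tag{8}$$

**Upper bound.** Let $a$ satisfy Proposition 1(iii), and fix $\tau<\tau'<m/2$. Eq. (8) and the upper bound of Theorem 2 show that $\mathcal V<\infty$. Let $K$ be the minimizer in $\mathfrak P(\sigma_n^2\mathcal V)$, so that $K^{-2s}\asymp K^m/n$. Take $\alpha$ as in Eq. (3), large constants $B,J$ and small constants $\delta,\eta$.

Start from $f_0:=\mathcal R_{BK}\hat\mu$. Using Eq. (4) at bandwidth $BK$, write
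$$f_0=f+c_f+r_0+\zeta_0 .$$
Here $r_0$ collects $r$ and the noise terms with $\lambda(k)\le\delta$. The term $\zeta_0$ collects the remaining noise. Lemmas 2 to 4 give
$$\mathbb E\|r_0\|^2\le CK^{-2s}\big(B^{-2s}+B^m\delta^{m/\tau'-2}+o(1)\big),\qquad
\operatorname{Cov}(\zeta_0)\preccurlyeq\frac{C}{n\delta^2}\,q^{-1}\Pi, \tag{9}$$
with $C$ independent of $B$ and $\delta$. Now iterate
$$f_{j+1}:=q^{-1}\mathcal J^*\mathcal C\hat\mu+\mathcal Pf_j .$$
Since $\mathcal C\mu=\mathcal C\mathcal Jf$, the function $f+c_f$ on $\mathcal X$ is a fixed point of the noiseless iteration. With $s_J(y):=\sum_{j<J}y^j$, we get
$$f_J-f-c_f=\zeta_1+\mathcal P^J(r_0+\zeta_0)+s_J(\mathcal P)q^{-1}\mathcal J^*\mathcal C\beta,\qquad
\zeta_1:=s_J(\mathcal P)q^{-1}\mathcal J^*\mathcal C\zeta .$$
On $[0,1]$ we have $(1-y)s_J^2\le s_J\le t_J^2$. Hence, by Lemma 4,
$$\operatorname{Cov}(\zeta_1)\preccurlyeq(1+o(1))\,\sigma_n^2\,(I-\mathcal P)s_J^2(\mathcal P)q^{-1}\Pi\preccurlyeq(1+o(1))\,\sigma_n^2\,\mathcal T_J\mathcal T_J^* .$$

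Let $\mathcal X_\eta$ be the set of points of $\mathcal X$ at distance more than $\eta$ from its boundary. The estimator is
$$\hat f:=\alpha_Kf_J\ \text{ on }\mathcal X_\eta,\qquad\hat f:=\alpha_{BK}\mathcal Ef_0\ \text{ on }\mathcal X\setminus\mathcal X_\eta .$$
The kernel of $\alpha_1$ is a Schwartz function with integral one. So on $\mathcal X_\eta$, the function $\alpha_K[1_{\mathcal X}(f+c_f)]$ equals $\alpha_Kf+c_f$ up to an error smaller than any power of $1/K$.

The main part of $\hat f-f-c_f$ is $(\alpha_Kf-f)+\alpha_K\zeta_1$ on $\mathcal X_\eta$. Since $\zeta_1$ is centered, Eqs. (3) and (6) and Lemma 6 bound its mean square by
$$QK^{-2s}+(1+o(1))\,\sigma_n^2\,\mathcal VK^m\int\alpha^2. \tag{10}$$
The powers of $\mathcal P$ are uniformly bounded. After division by $K^{-2s}$, the mean squares of the other parts have the following bounds as $n\to\infty$.

a) The terms with $r_0$, and the smoothing bias near the boundary, give $C(B^{-2s}+B^m\delta^{m/\tau'-2})$.

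b) The term $\alpha_K\mathcal P^J\zeta_0$ gives $C\delta^{-2}\int_{\mathcal X}P_{2J}$, by Eqs. (5) and (9) and Lemma 6. This tends to zero as $J\to\infty$, because $\mathcal V<\infty$.

c) The term $\alpha_{BK}\mathcal E\zeta_0$ near the boundary gives $C\delta^{-2}B^m\operatorname{vol}(\mathcal X\setminus\mathcal X_\eta)$.

d) The term with $\beta$ gives zero.

Choose $B$, then $\delta$, then $J$ and $\eta$, to make these as small as desired. Finally, $\int\alpha^2$ can be arbitrarily close to $\int(1-|\omega|^s)_+^2$. Eq. (10) gives $\mathfrak R_n\le(1+o(1))\mathfrak P(\sigma_n^2\mathcal V)$.

**The randomized experiment.** For the lower bound, repeat the argument with $b=0$, with $q\Pi$ in place of $\mathcal I$, and with $\mathcal T_0=q^{-1/2}\Pi$. Here $v_0=\mathcal V_0$. For the upper bound, use $q^{-1}\mathcal J^*\hat\mu$ in place of both $f_0$ and $f_J$. It equals $f$ plus a term of mean square $O(1/n)$, plus centered noise of covariance at most $(1+o(1))\sigma_n^2\mathcal T_0\mathcal T_0^*$. Thus $\mathfrak R_n^{\mathrm{do}}\sim\mathfrak P(\sigma_n^2\mathcal V_0)$. The remaining claims follow from the homogeneity of $\mathfrak P$. □

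### A.4 Proof of Proposition 1—Weakest response to the instrument

**Reduction to one Galois class.** The classes $[\chi]$ correspond to the primitive central idempotents $e$ of $\mathbb Q[\mathcal G]$. These act on $\mathbb R^m$ as orthogonal projections that sum to the identity. Fix $e$ with $W:=e\mathbb R^m\ne0$. Let $U$ be the rational dual of $(e\mathbb Q[\mathcal G])^L$, and let $\Delta\subset U_{\mathbb R}:=U\otimes\mathbb R$ be the lattice dual to $(e\mathbb Z[\mathcal G])^L$. Summing over the class,
$$m_e:=\dim W=\sum\operatorname{mult}(\chi)\chi(1),\qquad \dim U=L\sum\chi(1)^2 .$$
Put $d_e:=\dim U-m_e$. Conjugate characters have equal degrees. So with enough arms, every $d_e$ is positive and $\max_em_e/d_e=\tau$.

Define $\iota_a:W\to U_{\mathbb R}$ by
$$\iota_a(\omega)(x_1,\dots,x_L):=\omega\cdot\sum_zx_za_z .$$
The map $a\mapsto\iota_a$ is linear and onto the space of equivariant linear maps $W\to U_{\mathbb R}$. This space contains an injection exactly when $\operatorname{mult}(\chi)\le L\chi(1)$ throughout the class. The tuples with a single nonzero entry $eg$ generate $(e\mathbb Z[\mathcal G])^L$. Therefore
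$$\lambda(\omega)\asymp\operatorname{dist}(\iota_a\omega,\Delta),\qquad\omega\in W. \tag{11}$$

**Part (i).** If $L<\kappa$, then for some $e$ the map $\iota_a$ has a kernel. Otherwise $L=\bar\kappa$, since $\bar\kappa\le\kappa$. Then some $d_e$ is zero, and $\iota_a$ either has a kernel or is onto. In each case Eq. (11) gives $\omega\ne0$ with $\lambda(\omega)=0$.

**Part (ii).** Take $e$ with $m_e/d_e=\tau$. If $\iota_a$ has a kernel, we are done. Otherwise Minkowski's convex body theorem gives a nonzero point of $\Delta$ whose component in $\iota_aW$ has norm at most $K$, and whose orthogonal component has norm at most $CK^{-\tau}$. For large $K$, the first component is bounded away from zero. Write it as $\iota_a\omega$ and apply Eq. (11).

**Part (iii).** We use a special case of Borel & Harish-Chandra (1962): *in a finite-dimensional simple $\mathbb Q$-algebra $\mathcal B$, the unit group of any order has finite covolume in the group of elements of $\mathcal B\otimes\mathbb R$ of norm $\pm1$.*

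Take $\mathcal B=\operatorname{End}_{\mathcal G}(U)$. It is simple because $U$ is a sum of copies of one rational irreducible representation. The group in question is the group $H$ of equivariant maps of $U_{\mathbb R}$ with determinant $\pm1$. Hence the space of lattices $H\Delta$ carries an $H$-invariant probability measure.

Fix an equivariant injection $\iota:W\to U_{\mathbb R}$. Let $D\in H$ multiply $\iota W$ by $2^{-d_e}$ and an invariant complement by $2^{m_e}$. For a lattice $\Delta'$, let $\ell(\Delta')$ be the logarithm of the length of its shortest nonzero vector. The function $\ell\circ D-\ell$ is bounded. By Birkhoff's theorem, $\ell(D^j\Delta')/j$ converges for almost every $\Delta'\in H\Delta$. By invariance it converges to zero in probability, so the limit is zero.

Fix such a $\Delta'$ and $\eta>0$. Let $|\omega|=K$ be large, and let $x\in\Delta'$ be nearest to $\iota\omega$, at distance $\delta$. Then $\delta$ is bounded, so $x\ne0$. Choose $j$ with $2^{jd_e}\asymp K^{1+\eta}$. We obtain
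$$K^{-o(1)}\le|D^jx|\le CK^{-\eta}+C\delta K^{(1+\eta)m_e/d_e}.$$
Since $\eta$ is arbitrary, $\operatorname{dist}(\iota\omega,\Delta')\ge|\omega|^{-\tau-o(1)}$.

Haar measure on $\mathbb R_+\times H$ has the same null sets as Lebesgue measure on $\mathcal B\otimes\mathbb R$. So for almost every $T\in\mathcal B\otimes\mathbb R$,
$$\operatorname{dist}(T\iota\omega,\Delta)\asymp\operatorname{dist}(\iota\omega,T^{-1}\Delta)\ge|\omega|^{-\tau-o(1)} .$$
The linear map $T\mapsto T\iota$ is onto the equivariant maps $W\to U_{\mathbb R}$. By Eq. (11), almost every $a$ thus satisfies $\lambda(\omega)\ge|\omega|^{-\tau-o(1)}$ on $W$.

For general $\omega\in\mathbb R^m$, choose $e$ with $|e\omega|\ge c|\omega|$. Since $|\mathcal G|e\in\mathbb Z[\mathcal G]$, subadditivity and invariance give $\lambda(|\mathcal G|e\omega)\le C\lambda(\omega)$. This proves the claim for large $|\omega|$. A zero of $\lambda$ at $\omega\ne0$ would give zeros at all integer multiples of $\omega$, so there is none. Continuity handles the remaining compact range. □

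### A.5 Proof of Proposition 2—When the walk escapes

Rescale $p$ to have supremum one. The walk from $x$ lives on $(x+M)\cap\mathcal X$. It is reversible with respect to $q$, which is bounded above and below there. It stays put with probability bounded below. The same is true of crossing any *edge* $\{v,v+u\}$ with $v\in\Omega$ and $u\in S$. With $\Lambda$ from Lemma 1, the group $M/\Lambda$ is finitely generated and abelian of rank $d$.

**Recurrence.** The map from the state space to $M/\Lambda$ has fibers of bounded size. So the number of states reachable in $j$ steps is $O(j^d)$. A reversible chain with at most quadratic volume growth is recurrent (Woess, 2000, §3). Hence $\operatorname{esc}=0$ when $d\le2$.

**Transience.** Let $d\ge3$. The Cayley graph of $M/\Lambda$ satisfies the Sobolev inequality
$$\|h\|_{\ell^{2d/(d-2)}}^2\le C\sum_{\text{edges}}|\nabla h|^2 \tag{12}$$
for finitely supported $h$, as $\mathbb Z^d$ does.

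Consider a ball of radius $R_0$ inside $\Omega$, with center $y$. The states in the cell $y+P$ are in bijection with $M/\Lambda$. By Lemma 1, each Cayley edge lifts to a path of bounded length in the ball. Each state in the ball is also joined to the cell by such a path. Degrees are bounded, so Eq. (12) holds for the states and edges in the ball.

Cover $\{|v|<\max(R_0,R-R_0)\}$ by such balls with bounded overlap. By Lemma 1(b), every other state is within a bounded number of edges of this set. The left side of Eq. (12) is subadditive over a cover. So Eq. (12) holds on the whole state space, with a constant independent of $x$ and $R$.

For a reversible chain with measure bounded above and below, and with holding and edge probabilities bounded below, Eq. (12) implies $P_j\le Cj^{-d/2}$. The constant depends only on $d$ and those bounds (Varopoulos, 1985; Woess, 2000, §14). Thus $1/\operatorname{esc}$ is bounded and $\operatorname{eff}>0$.

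**The limit.** For uniform $p$, the constant in this bound is independent of $R$. At distance more than $C(j+1)$ from the boundary, $q=1$ and the first $j$ steps are independent copies of $G(a_{Z'}-a_Z)$. For fixed $j$, the other points form a vanishing fraction of $\mathcal X$. Dominated convergence in $\sum_jP_j$ gives $\mathcal V/\mathcal V_0\to1/\operatorname{esc}_\infty$. □

### A.6 Proof of Proposition 3—Robust bounds

Let $h\in\mathcal H_{\mathrm{pi}}$ and $u:=h-f$. Let $\bar u$ be the average of $u$ over $\mathcal G$, so that $\|\bar u\|_s\le2\sqrt Q$. The triangle inequality gives $E_{\mathrm{inv}}(u)\le4\epsilon$ and $\mathbb E\operatorname{Var}(u(X)\mid V)\le4\Gamma$. The first bound shows that $u-\bar u$ has mean square at most $4\epsilon$ under both $X$ and $GX$. Hence
$$w(v,z):=\bar u(v+a_z)-\sum_{z'}\rho_{z'}\bar u(v+a_{z'})$$
satisfies $\|w\|^2\le8(\Gamma+\epsilon)$. Apply Lemma 2 to $w$, with $\|\mathcal R_K\|_{\mathrm{op}}\le CK^{\tau'}$. For every $K\ge1$,
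$$E(h)\le C\big(K^{-2s}+K^{2\tau'}(\Gamma+\epsilon)\big).$$
Optimizing over $K$ gives the upper bound.

For the lower bound, take $h^K$ from Lemma 5 with $K=\Gamma^{-1/(2s+2\tau)}$. For a small fixed $t>0$, the function $f+th^K$ lies in $\mathcal H_{\mathrm{pi}}$ and has error at least $cK^{-2s}$. □

### A.7 Supporting lemmas

**Lemma 1** (short paths). *Let $u_1,\dots,u_m\in S$ be a basis of $\mathbb R^m$. Let $\Lambda$ be the lattice it generates, with cell $P:=\sum_i[0,1)u_i$. There is $R_0\ge2\max_z|a_z|$ such that for $R\ge R_0$:*

*(a) $\Omega$ contains $u+\sum_i[-1,1]u_i$ for all $u\in S\cup\{0\}$.*

*(b) If $|x|\ge R_0$, some step $\pm u_i$ lowers $|x|$ by at least a fixed $c>0$.*

*(c) Any two points of $\Omega$ that are congruent modulo $\Lambda$ are joined within $\Omega$ by at most $C(R)$ steps $\pm u_i$.*

*Proof.* Since $\max_i|x\cdot u_i|\ge c|x|$, property (b) holds outside some ball $\{|x|<R_1\}$. Such steps bring any point of $\Omega$ into this ball without leaving $\Omega$. Two congruent points of this ball differ by one of finitely many lattice vectors. They are therefore joined by a path of bounded length. Take $R_0$ large enough to contain these paths and the sets in (a). □

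In Assumption 2, we take $R_0$ large enough for every basis in $S$ and for small perturbations of those bases and of $a$. If $S$ does not span $\mathbb R^m$, we take $R_0=2\max_z|a_z|$.

**Lemma 2** (inverting the shifts). *Let Assumption 2 hold, and let $\lambda>0$ away from the origin. There are a bounded operator $\mathcal A:L^2(\mathbb P_{V,Z})\to L^2(\mathcal X)$, linear functionals $c_k$ and functions $\psi_k$, indexed by the nonzero points of the dual lattice $\Lambda^*$, with the following properties. The functions $\mathcal Aw$ and $\psi_k$ are invariant, and*
$$\sum_k|c_k(w)|^2\le C\|w\|^2,\qquad\Big\|\sum_kt_k\psi_k\Big\|^2\le C\sum_k|t_k|^2 .$$
*If $w(v,z)=h(v+a_z)+b(v)$ with invariant $h\in L^2(\mathcal X)$, then*
$$\mathcal R_Kw:=\mathcal Aw+\sum_{0<|k|\le K}\frac{c_k(w)}{\lambda(k)}\psi_k\ \longrightarrow\ h+c_h\quad\text{in }L^2(\mathcal X),$$
*for a constant with $|c_h|\le C\|h\|$. The distance to the limit is at most $CK^{-s}\|h\|_s$.*

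*Proof.* Since $\lambda>0$ away from the origin, $S$ spans $\mathbb R^m$. For each $u\in S$, fix a representation $u=ga_z$ and put
$$d_u(x):=w(g^{-1}x,z)-w(g^{-1}x,0),\qquad x\in\Omega .$$
For $w$ of the stated form, $d_u=h(\cdot+u)-h$.

By Lemma 1(a), there is $\theta\in C_c^\infty(\Omega)$ with $\sum_{l\in\Lambda}\theta(\cdot+l)=1$. The function $F:=\sum_l(\theta h)(\cdot+l)$ is $\Lambda$-periodic, and its periodic $H^s$ norm is at most $C\|h\|_s$. On $\Omega$,
$$h(x)-F(x)=\sum_l\theta(x+l)\big(h(x)-h(x+l)\big).$$
Expand each difference along the first admissible path from Lemma 1(c), in a fixed enumeration. This gives a signed sum of boundedly many translates of the $d_{u_i}$. The resulting formula makes sense for every $w$ and defines a bounded operator $\mathcal A$ into $L^2(\Omega)$.

On the cell $P$, put $\mathcal B_uw:=d_u-\mathcal Aw(\cdot+u)+\mathcal Aw$. For $w$ of the stated form this equals $F(\cdot+u)-F$. Its $k$-th Fourier coefficient is then $(e^{2\pi ik\cdot u}-1)F_k$.

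Choose $u=u(k)=u(-k)$ attaining the maximum in $\lambda(k)$. Let $c_k(w)$ be the $k$-th Fourier coefficient of $\mathcal B_uw$, multiplied by the unit complex number $\lambda(k)/(e^{2\pi ik\cdot u}-1)$. Let $\psi_k(x):=e^{2\pi ik\cdot x}$. Parseval's identity gives both norm bounds. For $w$ of the stated form, on $\Omega$,
$$\mathcal R_Kw=h-F_0-\sum_{|k|>K}F_k\psi_k .$$
This gives the claims on $\Omega$, with $c_h=-F_0$.

For $x\in\mathcal X\setminus\Omega$, choose the first $u\in S$ with $x-u\in\Omega$. Set $\mathcal Aw(x):=\mathcal Aw(x-u)+d_u(x-u)$ and $\psi_k(x):=\psi_k(x-u)$. Finally, average $\mathcal Aw$ and $\psi_k$ over $\mathcal G$. Both operations preserve all bounds up to constants. □

**Lemma 3** (weak frequencies are sparse). *Suppose that $\lambda(k)\ge c|k|^{-\tau'}$ for $k\in\Lambda^*$ with $0<|k|\le2K$. For $0<\delta\le2$,*
$$\sum_{0<|k|\le K,\ \lambda(k)\le\delta}\lambda(k)^{-2}\le\begin{cases}CK^m\delta^{m/\tau'-2},&2\tau'<m,\\ CK^{2\tau'},&2\tau'>m.\end{cases}$$

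*Proof.* If $\lambda(k),\lambda(k')\le t$, then $\lambda(k-k')\le2t$. So the points with $|k|\le K$ and $\lambda(k)\le t$, including the origin, are $ct^{-1/\tau'}$-separated. There are thus at most $CK^mt^{m/\tau'}$ nonzero ones, and none if $t<cK^{-\tau'}$. Sum over $t=2^{-j}\delta$. □

**Lemma 4** (first-step regression). *Under Assumptions 1 to 3, there is an estimator $\hat\mu$ with the following property. On an event of probability $1-O(n^{-2})$ determined by the $(V_i,Z_i)$, we have $\hat\mu=\mu+\beta+\zeta$ in $L^2(\mathbb P_{V,Z})$, with $\mathbb E\|\beta\|^2\le C/n$. Given the $(V_i,Z_i)$, the term $\zeta$ is centered with covariance at most $(1+o(1))\sigma_n^2I$.*

*Proof.* This is a standard argument (Cohen et al., 2013). Partition $\Omega$ into the Voronoi cells of a maximal $r$-separated set, where $r=n^{-1/(2s)}$. Each cell contains a ball of radius $r/4$ and lies in a ball of radius $r$. Let $\mathcal S$ be the space of functions that are polynomials of degree at most $\lceil s\rceil$ on each cell and in each arm. Let $\hat\mu$ be the least-squares fit in $\mathcal S$.

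We have $\dim\mathcal S\le Cr^{-m}$, and $\|w\|_\infty^2\le Cr^{-m}\|w\|^2$ on $\mathcal S$. By the matrix Chernoff bound (Tropp, 2012), the empirical Gram matrix of an orthonormal basis of $\mathcal S$ is within $1/\log n$ of the identity, except with probability at most $Cr^{-m}\exp(-cnr^m/\log^2n)$. This is $O(n^{-2})$ because $s>m/2$.

Let $\zeta$ be the fit to the noise. Its covariance on $\mathcal S$ is $\sigma_n^2$ times the inverse Gram matrix. By polynomial approximation, some $\mu^*\in\mathcal S$ satisfies $\|\mu-\mu^*\|\le Cr^s=Cn^{-1/2}$. The fit to $\mu-\mu^*$ has norm at most twice the empirical norm of $\mu-\mu^*$. Taking expectations bounds $\beta$. □

**Lemma 5** (nearly invisible effects). *With enough arms, for every $a$ and large $K$, there is an invariant $h^K$ with $\|h^K\|_s\le1$ and*
$$\min_{t\in\mathbb R}\int_{\mathcal X}(h^K-t)^2\ge cK^{-2s},\qquad\sup_{v\in\Omega,\,z}|h^K(v+a_z)-h^K(v)|\le CK^{-s-\tau}.$$

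*Proof.* Take $\omega$ from Proposition 1(ii), and a radial $\theta\in C_c^\infty$ equal to one on $\mathcal X$. Let $h^K$ be a small fixed multiple of $K^{-s}\theta h_\omega$. The Sobolev bound follows from $|\omega|\le CK$. The last bound follows from $|h_\omega(v+a_z)-h_\omega(v)|\le|\mathcal G|\lambda(\omega)$.

For the middle bound, take a bounded probability density $\nu$ on $\Omega$ with $\mathcal F\nu\ge0$. Expanding the square gives $\int h_\omega^2\nu\ge|\mathcal G|/2$, while $\int h_\omega\nu\to0$ as $|\omega|\to\infty$. The variance of $h_\omega$ under $\nu$ is continuous in $\omega$ and positive for $\omega\ne0$. It is therefore bounded below on $\{|\omega|\ge c\}$. □

**Lemma 6** (traces at high frequency). *Let $Ah(x)=\sum_\phi c_\phi(x)h(\phi x)$ be a finite sum over distinct rigid motions $\phi$, with real bounded coefficients of bounded support. For such operators write $\mathfrak t(A):=\int c_{\mathrm{id}}$. For real radial $\alpha,\gamma\in C_c^\infty$, as $K\to\infty$:*

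*(i) $\|\alpha_KA-A\alpha_K\|_{\mathrm{HS}}^2=o(K^m)$.*

*(ii) $K^{-m}\langle A\alpha_K,A\gamma_K\rangle_{\mathrm{HS}}\to\mathfrak t(AA^*)\int\alpha\gamma$.*

*Proof.* Radial multipliers commute with rigid motions. So for (i) it suffices to treat multiplication by one coefficient $c_\phi$. The squared Hilbert–Schmidt norm of that commutator is
$$K^m\int|\mathcal F^{-1}\alpha(y)|^2\,\|c_\phi-c_\phi(\cdot-y/K)\|^2\,dy .$$
This is $o(K^m)$ by continuity of translation in $L^2$.

For (ii), the left side equals
$$\sum_{\phi,\phi'}\int c_\phi(x)c_{\phi'}(x)\,\mathcal F^{-1}(\alpha\gamma)\big(K(\phi x-\phi'x)\big)\,dx .$$
Distinct rigid motions agree only on a null set. By dominated convergence, the limit is $\int\alpha\gamma\cdot\sum_\phi\int c_\phi^2$. Finally, $\sum_\phi c_\phi^2$ is the coefficient of the identity in $AA^*$. □
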